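# A Short Proof of the Smoothness and Curvature Properties of the Trust-Region Marginal Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the Andrews–Vicente characterization of the minimum of a quadratic function over a Euclidean ball, regarded as a function of the radius. When the linear term of the quadratic is nonzero, the derivative of this marginal function is the minimum of a linear function and a concave real-analytic function. The concavity comes from writing the secular equation in variables in which it is jointly convex. The smoothness, the derivative formulae, and the curvature of the marginal function all follow from this representation. When the linear term is zero, the marginal function is a multiple of the squared radius.

**Keywords.** Trust regions, marginal function, secular equation, convexity

**AMS subject classifications.** 90C20, 90C26, 90C31

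## 1 Introduction

Let $g\in\mathbb R^n$, let $H\in\mathbb R^{n\times n}$ be symmetric, and take the trust-region problem

$$
\begin{array}{ll}\text{minimize} & q(s)\equiv g^\top s+\tfrac12 s^\top Hs\\ \text{subject to} & \|s\|\le\Delta,\end{array}\tag{1.1}
$$

posed in the Euclidean norm. Its marginal function is

$$
v(\Delta)=\min\{q(s):\|s\|\le\Delta\},\qquad \Delta\ge0. \tag{1.2}
$$

Andrews and Vicente [1] described $v$ completely. It is continuously differentiable, and it is $C^\infty$ except at no more than one positive radius, where $v''$ jumps. It is convex, or concave, or first convex and then concave. They also determined when each possibility occurs and gave formulae for $v$, $v'$, and $v''$.

We prove all of these statements (Theorems 3.1, 3.2, 3.3, and 4.1 and Table 1 of [1]) from one identity. Let $\sigma$ be the smaller of $0$ and the least eigenvalue of $H$. For $g\ne0$ we show that

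$$
v'(\Delta)=\min\{-\varphi(\Delta),\ \sigma\Delta\},\qquad\Delta\ge0, \tag{1.3}
$$

where $\varphi$ is convex and real-analytic on the whole real line. Thus $v'$ is continuous and concave, and it can lose smoothness only where the two branches meet. Besides the spectral theorem and the implicit function theorem, the proof needs only elementary calculus and the convexity of $t\mapsto t^{-2}$ for $t>0$.

Section 2 compares the argument with earlier work, and nothing later depends on it. In Section 3 we prove (1.3) and deduce the smoothness results. Curvature is the subject of Section 4, and Section 5 contains two remarks.

## 2 Earlier work on the trust-region problem

The only previous proof of the full characterization that we know is the one in [1]. It quotes the optimality conditions of Gay [4] and Sorensen [10], and works with the multiplier $\lambda$ and the secular equation

$$
g^\top(H+\lambda I)^{-2}g=\Delta^2. \tag{2.1}
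$$

The positive definite, easy, and hard cases are taken in turn. Further limit calculations treat $\Delta\to0$, where $\lambda$ is unbounded, then the exceptional radii, and then $\Delta\to+\infty$. Curvature is obtained by computing $v'''$ and estimating it with the Cauchy–Schwarz inequality.

We use $\mu=\lambda\Delta$ in place of $\lambda$. Equation (2.1) becomes $g^\top(\mu I+\Delta H)^{-2}g=1$, which is regular at $\Delta=0$ and has a left side that is jointly convex in $(\Delta,\mu)$ on the relevant region. The origin then needs no asymptotic analysis, and the curvature needs no third derivative. The three cases are handled by one argument.

Several ingredients are classical. The construction of a minimizer in Proposition 3.2, including the step along an eigenvector, is that of Gay [4], Sorensen [10], and Moré and Sorensen [7]. Bounding difference quotients of an optimal value by multipliers is a standard device; see Everett [3]. We reprove what we need of both. The duality and hidden convexity results of Stern and Wolkowicz [11] and Ben-Tal and Teboulle [2] imply that $v$ is convex as a function of $\Delta^2$, but this does not determine its curvature in $\Delta$. For recent work on sensitivity with one quadratic constraint, see Liang [6] and Wang and Hu [12].

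The closest relative of our convexity argument is the concavity of $\lambda\mapsto1/\|(H+\lambda I)^{-1}g\|$ where $H+\lambda I$ is positive definite. This fact underlies the Newton iterations of Reinsch [8], Hebden [5], and Moré and Sorensen [7]. In that region it is equivalent to the convexity of $\varphi$, through the perspective map $(\Delta,\mu)\mapsto(1/\Delta,\mu/\Delta)$. Our contribution is to organize the whole characterization around the variables $(\Delta,\mu)$ and the identity (1.3).

## 3 Smoothness of the marginal function

An orthogonal change of variables leaves $v$ unchanged, so we take $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\le\dots\le\lambda_n$. Then $\sigma=\min\{\lambda_1,0\}$. Derivatives at $\Delta=0$ are right derivatives.

If $g=0$, then $v(\Delta)=\frac12\sigma\Delta^2$, which is smooth and concave, and is identically zero when $\lambda_1\ge0$. There is then no point of non-differentiability, so Theorem 3.3 of [1] tacitly requires $g\ne0$. **From now on $g\neq0$, and all sums run over $J=\{i:g_i\ne0\}$.**

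Define the critical radius

$$
\Delta_c=\Big(\sum\frac{g_i^2}{(\lambda_i-\sigma)^2}\Big)^{1/2}\in(0,+\infty], \tag{3.1}
$$

with $\Delta_c=+\infty$ if a denominator vanishes. It encodes the three cases of [1]:

- If $H$ is positive definite, then $\sigma=0$ and $\Delta_c=\|H^{-1}g\|$, called $\Delta^*$ in [1].
- If $\lambda_1\le0$ and $g$ is not orthogonal to the eigenspace of $\lambda_1$ (the easy case), then $\Delta_c=+\infty$.
- If $\lambda_1\le0$ and $g$ is orthogonal to that eigenspace (the hard case), then $\sigma=\lambda_1$ and $\Delta_c$ is the finite radius called $\Delta^\#$ in [1].

Two propositions carry the proof. The first concerns the function

$$
F(\Delta,\mu)=\sum\frac{g_i^2}{(\mu+\lambda_i\Delta)^2}\quad\text{on}\quad\Omega=\{(\Delta,\mu)\in\mathbb R^2:\ \mu+\lambda_i\Delta>0\text{ for all }i\in J\}. \tag{3.2}
$$

**Proposition 3.1** *For each $\Delta\in\mathbb R$, the equation $F(\Delta,\mu)=1$ has exactly one solution $\mu=\varphi(\Delta)$ with $(\Delta,\mu)\in\Omega$. The function $\varphi$ is real-analytic and convex on $\mathbb R$, and*

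$$
\mu\ge\varphi(\Delta)\iff(\Delta,\mu)\in\Omega\ \text{ and }\ F(\Delta,\mu)\le1. \tag{3.3}
$$

*Proof.* For fixed $\Delta$, the admissible values of $\mu$ form an open half-line. On it $\partial F/\partial\mu<0$, and $F$ falls from $+\infty$ to $0$. This gives the unique solution and (3.3), and the analytic implicit function theorem shows that $\varphi$ is analytic.

The set $\Omega$ is convex, and each term of $F$ is a positive multiple of $t^{-2}$ composed with a linear form that is positive on $\Omega$. Hence $F$ is convex, and so is the set $\{F\le1\}$. By (3.3), this set is the epigraph of $\varphi$. ∎

Note that $\varphi(0)=\|g\|$. We define the continuous functions

$$
\mu(\Delta)=\max\{\varphi(\Delta),-\sigma\Delta\}\quad(\Delta\ge0),\qquad\lambda(\Delta)=\mu(\Delta)/\Delta\quad(\Delta>0). \tag{3.4}
$$

The second proposition identifies $\lambda(\Delta)$ as a Lagrange multiplier for (1.1).

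**Proposition 3.2** *Let $\Delta>0$ and $\lambda=\lambda(\Delta)$. Then*

$$
v(\Delta)=-\frac12\sum\frac{g_i^2}{\lambda_i+\lambda}-\frac12\lambda\Delta^2, \tag{3.5}
$$

$$
v(r)-v(\Delta)\ge-\tfrac12\lambda\,(r^2-\Delta^2)\quad\text{for all }r\ge0. \tag{3.6}
$$

*Proof.* Since $\lambda\ge-\sigma$, we have $\lambda\ge0$ and $H+\lambda I$ is positive semidefinite. By (3.3), $\lambda_i+\lambda>0$ for $i\in J$. Put $s_i=-g_i/(\lambda_i+\lambda)$ for $i\in J$ and $s_i=0$ otherwise. Then

$$
(H+\lambda I)s=-g,\qquad\|s\|^2=\Delta^2F(\Delta,\mu(\Delta))\le\Delta^2.
$$

Suppose that $\|s\|<\Delta$ and $\lambda>0$. Then $\mu(\Delta)\ne\varphi(\Delta)$, so $\lambda=-\sigma=-\lambda_1$ and therefore $1\notin J$. We can increase $s_1$ until $\|s\|=\Delta$ without changing $(H+\lambda I)s$ or $g^\top s$. So we may always assume that $\lambda\|s\|^2=\lambda\Delta^2$.

The convex quadratic $q(x)+\frac12\lambda\|x\|^2$ is stationary, and hence minimal, at $x=s$. For $\|x\|\le r$ it follows that

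$$
q(x)+\tfrac12\lambda r^2\ \ge\ q(x)+\tfrac12\lambda\|x\|^2\ \ge\ q(s)+\tfrac12\lambda\Delta^2\ =\ \tfrac12g^\top s.
$$

Taking $r=\Delta$ gives $v(\Delta)=q(s)$, and with it (3.5). Minimizing over $x$ for general $r$ gives (3.6). ∎

### 3.1 The first derivative

Let $0<a<b$. Applying (3.6) with $(\Delta,r)=(a,b)$ and with $(\Delta,r)=(b,a)$, we get

$$
-\lambda(a)\,\frac{a+b}2\ \le\ \frac{v(b)-v(a)}{b-a}\ \le\ -\lambda(b)\,\frac{a+b}2.
$$

As $\lambda(\cdot)$ is continuous, $v'(\Delta)=-\lambda(\Delta)\Delta=-\mu(\Delta)$ for all $\Delta>0$. Both $v$ and $\mu$ are continuous at $0$, so the mean value theorem gives $v'(0)=-\mu(0)$ as well. This proves (1.3).

It remains to see which branch is active. For $\Delta>0$, the point $(\Delta,-\sigma\Delta)$ lies in $\Omega$ exactly when $\Delta_c$ is finite, and then $F(\Delta,-\sigma\Delta)=\Delta_c^2/\Delta^2$. By (3.3), $-\sigma\Delta\ge\varphi(\Delta)$ if and only if $\Delta\ge\Delta_c$, with equality at $\Delta_c$. Therefore

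$$
v'(\Delta)=\begin{cases}-\varphi(\Delta),&0\le\Delta\le\Delta_c,\\ \sigma\Delta,&\Delta\ge\Delta_c.\end{cases} \tag{3.7}
$$

Both branches are analytic and concave on $\mathbb R$, and a minimum of concave functions is concave. We have proved the following theorem.

**Theorem 3.1** *Let $g\ne0$. The marginal function is continuously differentiable on $[0,+\infty)$, with $v'(0)=-\|g\|$, and its derivative (1.3) is concave. Moreover, $v$ is real-analytic, and in particular $C^\infty$, on $[0,+\infty)\setminus\{\Delta_c\}$.*

Analyticity at $0$ means that $v$ extends analytically to a neighborhood of $0$. The extension is $-\int_0^\Delta\varphi(t)\,dt$.

### 3.2 The second derivative and its jump

Differentiating $F(\Delta,\varphi(\Delta))=1$ once shows that $-\varphi'$ is a weighted mean of eigenvalues:

$$
-\varphi'(\Delta)=\frac{\sum w_i\lambda_i}{\sum w_i},\qquad w_i=\frac{g_i^2}{(\varphi(\Delta)+\lambda_i\Delta)^3}>0. \tag{3.8}
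$$

At $\Delta=0$ the weights are proportional to $g_i^2$, so

$$
v''(0)=\rho\equiv\frac{g^\top Hg}{g^\top g}. \tag{3.9}
$$

For finite $\Delta$ with $0<\Delta\le\Delta_c$, we have $\varphi(\Delta)=\lambda\Delta$ with $\lambda=\lambda(\Delta)$. The weights are then proportional to $g_i^2/(\lambda_i+\lambda)^3$, and $\sum g_i^2/(\lambda_i+\lambda)^2=\Delta^2$. Writing $\lambda_i=(\lambda_i+\lambda)-\lambda$ in (3.8) gives

$$
-\varphi'(\Delta)=-\lambda+\frac{\Delta^2}{\sum g_i^2/(\lambda_i+\lambda)^3}. \tag{3.10}
$$

Table 1 restates (3.5), (3.7), and (3.10) in matrix form. In its first row $\lambda=\lambda(\Delta)$ is the unique root of (2.1) greater than $-\sigma$, so that $H+\lambda I$ is positive definite. In its second row $\lambda(\Delta)=-\sigma$, and $p$ is any solution of $(H-\sigma I)p=-g$.

| Range | $v(\Delta)$ | $v'(\Delta)$ | $v''(\Delta)$ |
|---|---|---|---|
| $0<\Delta<\Delta_c$ | $-\frac12g^\top(H+\lambda I)^{-1}g-\frac12\lambda\Delta^2$ | $-\lambda\Delta$ | $-\lambda+\dfrac{\Delta^2}{g^\top(H+\lambda I)^{-3}g}$ |
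| $\Delta>\Delta_c$ | $-\frac12p^\top(H-\sigma I)p+\frac12\sigma\Delta^2$ | $\sigma\Delta$ | $\sigma$ |

Table 1: The marginal function and its derivatives for $g\ne0$. For positive definite $H$, the second row reads $-\frac12g^\top H^{-1}g$, $0$, $0$.

If $\Delta_c$ is finite, then $\lambda(\Delta_c)=-\sigma$. Evaluating (3.10) at $\Delta_c$ and using (3.7), we obtain the next theorem.

**Theorem 3.2** *Let $g\neq0$ and $\Delta_c<+\infty$; that is, $H$ is positive definite or the hard case holds. Then $v$ is not twice differentiable at $\Delta_c$. The one-sided derivatives of $v'$ there are*

$$
v''_-(\Delta_c)=\sigma+\frac{\sum g_i^2/(\lambda_i-\sigma)^2}{\sum g_i^2/(\lambda_i-\sigma)^3}\ >\ \sigma=v''_+(\Delta_c).
$$

Since each branch of (3.7) is analytic, these numbers are also the one-sided limits of $v''$. By Taylor's formula on each side, the symmetric second derivative of $v$ at $\Delta_c$ exists and equals their average.

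## 4 Curvature of the marginal function

Because $v'$ is concave, $v''$ is nonincreasing on its domain. It starts at the value $\rho$ of (3.9). To find its limit, take $\Delta\ge0$ and $\mu=\|g\|-\sigma\Delta$. Then $\mu+\lambda_i\Delta\ge\|g\|$ for every $i$, so $F(\Delta,\mu)\le1$, and (3.3) gives $\varphi(\Delta)\le\|g\|-\sigma\Delta$. By (1.3),

$$
\sigma\Delta-\|g\|\le v'(\Delta)\le\sigma\Delta. \tag{4.1}
$$

The monotone function $v''$ has a limit at $+\infty$, possibly infinite. By l'Hôpital's rule this limit equals $\lim v'(\Delta)/\Delta=\sigma$. Hence $\sigma\le v''\le\rho$ wherever $v''$ exists.

Recall that $v'$ is continuous, and differentiable except possibly at $\Delta_c$. If $\lambda_1\ge0$, then $\sigma=0$ and $v'$ is nondecreasing. If $\rho\le0$, then $v'$ is nonincreasing. If $\lambda_1<0<\rho$, then $v'$ increases near $0$ and tends to $-\infty$ by (4.1), so it attains its maximum at some $\bar\Delta>0$. Being concave, it is nondecreasing before $\bar\Delta$ and nonincreasing afterwards. These possibilities are exhaustive, and they prove the last theorem.

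**Theorem 4.1** *Let $g\ne0$. The second derivative of the marginal function is nonincreasing on its domain, equals $\rho=g^\top Hg/g^\top g$ at $0$, and tends to $\min\{\lambda_1,0\}$ at $+\infty$. Furthermore:*

1. *If $\lambda_1\ge0$, then $v$ is convex on $[0,+\infty)$.*
2. *If $\rho\le0$, then $v$ is concave on $[0,+\infty)$.*
3. *If $\lambda_1<0<\rho$, then there is $\bar\Delta>0$ such that $v$ is convex on $[0,\bar\Delta]$ and concave on $[\bar\Delta,+\infty)$.*

## 5 Final remarks

As observed in [1], a constraint $\|Ws\|\le\Delta$, with $W$ of full column rank, is brought to the form (1.1) by taking $(W^\top W)^{1/2}s$ as the new variable. The theorems therefore cover ellipsoidal trust regions, with $g$ and $H$ transformed accordingly.

Analyticity at the origin is slightly more than [1] asserts, and it lets one read off the Taylor coefficients of $v$ from $F=1$. For instance, with $g\ne0$, two differentiations at $\Delta=0$ give $\sum g_i^2\,[\,3(\lambda_i-\rho)^2-\|g\|\varphi''(0)\,]=0$. Consequently,

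$$
v(\Delta)=-\|g\|\Delta+\frac{\rho}{2}\Delta^2-\frac{\|(H-\rho I)g\|^2}{2\|g\|^3}\Delta^3+O(\Delta^4)\qquad\text{as }\Delta\to0^+.
$$

## References

[1] D. A. Andrews and L. N. Vicente, *Characterization of the smoothness and curvature of a marginal function for a trust-region problem*, Math. Programming, 84 (1999), no. 1. Statement numbers refer to the report version, TR96-13, revised July 1997.

[2] A. Ben-Tal and M. Teboulle, *Hidden convexity in some nonconvex quadratically constrained quadratic programming*, Math. Programming, 72 (1996), pp. 51–63.

[3] H. Everett III, *Generalized Lagrange multiplier method for solving problems of optimum allocation of resources*, Oper. Res., 11 (1963), pp. 399–417.

[4] D. M. Gay, *Computing optimal locally constrained steps*, SIAM J. Sci. Statist. Comput., 2 (1981), pp. 186–197.

[5] M. D. Hebden, *An algorithm for minimization using exact second derivatives*, Report T.P. 515, Atomic Energy Research Establishment, Harwell, 1973.

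[6] Y. Liang, *Multiplier sensitivity in isoperimetric optimal control*, arXiv:2607.09944, 2026.

[7] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[8] C. H. Reinsch, *Smoothing by spline functions. II*, Numer. Math., 16 (1971), pp. 451–454.

[9] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970. (Background on epigraphs and convex functions.)

[10] D. C. Sorensen, *Newton's method with a model trust region modification*, SIAM J. Numer. Anal., 19 (1982), pp. 409–426.

[11] R. J. Stern and H. Wolkowicz, *Indefinite trust region subproblems and nonsymmetric eigenvalue perturbations*, SIAM J. Optim., 5 (1995), pp. 286–313.

[12] Y. Wang and S. Hu, *Properties on the KKT system of parametric quadratic minimization with a ball constraint*, arXiv:2612.36863, 2026.
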